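# Must Good News Ever Hurt the Seller? On Monotone Pricing from Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who sets a price from samples would like two things to be good news: that buyers' values have risen, and that another sample is available. Babaioff, Gonczarowski, Mansour, and Moran showed that either can lower the expected revenue of Empirical Revenue Maximization. We ask whether every algorithm that learns a near-optimal price has this defect. Our main result is an explicit randomized algorithm whose expected revenue, over all value distributions, is nondecreasing both under first-order stochastic dominance and in the number of samples $n$. Its revenue converges to the optimum for every distribution, and on regular distributions its relative loss is $O(n^{-1/3})$, the best order possible for any algorithm. Monotonicity under dominance is not always free: on distributions with a monotone hazard rate, it raises the optimal loss from order $n^{-2/3}$ to order $n^{-1/2}$. Finally, among algorithms that respect dominance over all distributions, the best guarantee on regular distributions is exactly $1/2$ with one sample and at least $31/60$ with two.

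## 1 Introduction

A seller offers one item to one buyer, whose value is drawn from a distribution $F$. If she knows $F$, she maximizes her expected revenue by posting a price (Myerson, 1981), and we denote that revenue by $\mathrm{OPT}(F)$. It is monotone in $F$: when values rise in the sense of first-order stochastic dominance, every price earns at least as much as before.

Suppose now that she sees only $n$ samples from $F$ and lets an algorithm $A$ choose the price. Write $A(F,n)$ for her expected revenue. A rise in values still improves every price, but it also changes the samples, and so may steer the algorithm toward a worse price. Babaioff et al. (2018) found that the second effect can prevail for *Empirical Revenue Maximization* (ERM), already with two samples from a regular distribution. A seller who uses ERM may therefore lose money by improving her product at no cost.

Posting a sample, or a fixed mixture of order statistics, avoids this problem. But such rules never guarantee more than half of $\mathrm{OPT}$ on regular distributions, however many samples they receive (Section 2.3). This suggests our question: *can an algorithm be monotone and still learn?*

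Babaioff et al. pose three problems about ERM and answer each in the negative. We ask the same problems about algorithms that are *consistent*, meaning that $A(F,n)\to\mathrm{OPT}(F)$. Algorithms may randomize, including over whether to serve a buyer whose value equals the price.

**Problem 1: Can a consistent algorithm have $A(F,n+1)\ge A(F,n)$ for all $F$ and $n$?** The answer is **yes**, with no regularity assumption. We call such an algorithm *sample-monotone*.

**Problem 2: Can a consistent algorithm preserve comparisons, so that $A(F,n)>A(G,n)$ always implies $A(F,n+1)>A(G,n+1)$?** The answer is **no**, even if both requirements are imposed only on regular distributions (Proposition 3).

**Problem 3: Can a consistent algorithm have $A(F,n)\ge A(G,n)$ whenever $F$ dominates $G$?** The answer is **yes**, again with no regularity assumption. We call such an algorithm *value-monotone*.

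Our main result gives both positive answers with a single algorithm.

**Theorem 1.** *There is a randomized pricing algorithm $A$ that is value-monotone, sample-monotone, and consistent over all distributions on $[0,\infty)$, and that satisfies*
$$A(F,n)\ge(1-Cn^{-1/3})\,\mathrm{OPT}(F)$$
*for every regular $F$ and every $n$, where $C$ is an absolute constant.*

Even non-monotone algorithms cannot improve on the order $n^{-1/3}$ (Huang et al., 2015). We also determine the cost of value-monotonicity for the other standard classes. It is polynomial for distributions with a monotone hazard rate (MHR), and at most a constant factor for the rest.

**Theorem 2.** *Let $N=n+1$. For each class below, there is a randomized value-monotone $n$-sample algorithm with the stated guarantee on that class.*

| Class | Revenue guarantee | Known order of the optimal loss without monotonicity |
|---|---|---|
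| Regular | $(1-9N^{-1/3})\,\mathrm{OPT}$ | $n^{-1/3}$ |
| Supported on $[1,H]$, $2\le H\le n$ | $(1-10\sqrt{H/N})\,\mathrm{OPT}$ | $\sqrt{H/n}$ |
| Supported on $[0,1]$ | $\mathrm{OPT}-2/\sqrt N$ | $n^{-1/2}$ |
| MHR | $(1-17/\sqrt N)\,\mathrm{OPT}$ | $n^{-2/3}$ |

*Moreover, no value-monotone algorithm guarantees more than a $1-\frac1{60\sqrt n}$ fraction of $\mathrm{OPT}$ on all MHR distributions.*

The last column follows from Huang et al. (2015) up to logarithmic factors, which Jin et al. (2026) removed for regular and MHR distributions. Thus all four losses are of optimal order among value-monotone algorithms. For MHR distributions, the number of samples needed for a $(1-\varepsilon)$-approximation rises from order $\varepsilon^{-3/2}$ to order $\varepsilon^{-2}$.

These upper bounds on the loss say nothing for small $n$, so we treat the first two sample sizes separately.

**Theorem 3.** *The largest fraction of $\mathrm{OPT}$ that a value-monotone algorithm can guarantee on all regular distributions is exactly $1/2$ with one sample, and at least $31/60>0.516$ with two.*

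One idea underlies the positive results. The revenue that ERM earns *on its own samples* is monotone in those samples, so the anomaly in Problem 3 comes from the gap between in-sample and true revenue. We construct algorithms whose true revenue *equals* the expectation of a monotone in-sample benchmark. An inequality would not suffice, since its slack could shrink as values rise. To keep equality, our algorithms sometimes give the item away.

We do not know whether the MHR separation survives if monotonicity is required only within that class.

**Open Problem 1.** *Can an algorithm with relative loss $O(n^{-2/3})$ on MHR distributions respect dominance between every two MHR distributions?*

Section 2 sets up the model and Section 3 proves the negative results. Section 4 derives Theorems 1 and 2 from three lemmas, which are proved in Sections 5–7. Section 8 treats two samples, with two calculations left to the appendix.

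### 1.1 Further Related Work

Dhangwatnotai et al. (2010) showed that posting one sample earns half of $\mathrm{OPT}$ on regular distributions, and Fu et al. (2015) beat one half by randomizing. By Theorem 3, every such improvement violates value-monotonicity. For two-sample ERM, the guarantee $0.509$ of Babaioff et al. was raised to $0.558$ by Daskalakis and Zampetakis (2020) and to $0.5914$ by Ahunbay and Vetta (2021). Allouah et al. (2022) study other rules. Our $31/60$ is lower than these later bounds, which do not require monotonicity. Hanneke et al. (2026) gave an algorithm that is consistent for every distribution. Theorem 1 adds both kinds of monotonicity to this property.

Monotonicity of revenue in the distribution has been studied for optimal mechanisms (Hart and Reny, 2015), and for a mechanism that stays fixed while values rise (Devanur et al., 2016; Chen et al., 2022). Here the mechanism responds to the change through its samples. Monotonicity in the sample size has been studied in supervised learning (Loog et al., 2019; Bousquet et al., 2022), from which we borrow the device of updating only at geometrically spaced sample sizes. Bousquet et al. treat classification, where the loss is bounded, whereas revenue can be driven by arbitrarily rare values.

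Our tools come from auctions for digital goods (Goldberg et al., 2006). We use the cost-sharing rule of Moulin and Shenker (2001) with a random revenue target, as in the consensus auctions of Goldberg and Hartline (2003). The difference is that our target depends on all bids, including the payer's own. We describe auctions by their payment rules, following Chen et al. (2014), who characterize the monotone benchmarks that an auction can attain. On a finite grid of bids, the iterative procedure in their proof also meets the benchmark with equality. Our constructions are explicit and work on all of $[0,\infty)^N$. Our two-sample rule adapts the three-bidder auction of Hartline and McGrew (2005) to a different benchmark.

## 2 Preliminaries

### 2.1 Model and Notation

**Distributions and Revenues.** For a distribution $F$ on $[0,\infty)$, let $Q(p)=\Pr_{X\sim F}[X\ge p]$ and $\mathrm{OPT}(F)=\sup_p pQ(p)$, which may be infinite. We say that $F$ *dominates* $G$ if $Q_F\ge Q_G$ everywhere.

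**Quantile Space.** For $q\in(0,1]$, let $v_F(q)=\sup\{p:Q(p)\ge q\}$, and let $r(q)=q\,v_F(q)$ be the revenue curve. Then $\mathrm{OPT}(F)=\sup_q r(q)$, and $v_F(U)\sim F$ for uniform $U$. A distribution is *regular* if $r$ is concave, and *MHR* if its hazard rate is nondecreasing. MHR distributions are regular. The *equal-revenue distribution* has $v_F(q)=1/q$. It is regular and has $\mathrm{OPT}=1$.

**Algorithms.** An $n$-sample algorithm measurably maps samples $y\in[0,\infty)^n$ to a lottery over offers. An offer is a price $p\ge0$ together with a decision whether to sell to a buyer of value exactly $p$. This decision is immaterial for atomless distributions. We write $x(v\mid y)$ for the expected payment of a buyer with value $v$, and $A(F,n)$ for its mean when $v,y_1,\dots,y_n$ are drawn independently from $F$. Note that $A(F,n)\le\mathrm{OPT}(F)$.

### 2.2 Payment Rules

Define the *cost* of a function $x:[0,\infty)\to[0,\infty)$ by
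$$\operatorname{cost}(x)=\int_0^\infty \frac{x(v)}{v^2}\,dv.$$
Cost is linear and monotone in $x$, and a step of height $\sigma$ at $t>0$ costs $\sigma/t$. The following two facts are standard; see Chen et al. (2014) for a discrete version of the first.

**Lemma 1.** *Every nondecreasing $x$ with $\operatorname{cost}(x)\le1$ is the payment rule of a lottery over offers.*

*Proof.* Finite cost forces $x(0)=x(0+)=0$. Draw the price from the measure $dx(p)/p$, whose total mass is $\operatorname{cost}(x)$ by Fubini's theorem, and put the remaining mass on price $0$. If $x$ jumps at $p$, sell on a tie at $p$ with probability $\frac{x(p)-x(p-)}{x(p+)-x(p-)}$. ∎

Throughout, $N=n+1$. We view the buyer's value and the samples together as a vector $b$ of $N$ *bids*, with order statistics $b_{(1)}\ge\dots\ge b_{(N)}$. A function $f$ of the bids is *collectible* if there are nonnegative nondecreasing rules $x(\cdot\mid y)$, each of cost at most $1$, such that
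$$\sum_{i=1}^N x(b_i\mid b_{-i})=f(b)\qquad\text{for every } b.$$

**Lemma 2.** *If $f$ is collectible, then some $n$-sample algorithm has $A(F,n)=\mathbb E_{X\sim F^N}[f(X)]/N$ for every $F$. If $f$ is also nondecreasing in each bid, this algorithm is value-monotone.*

*Proof.* Apply Lemma 1 to $x(\cdot\mid y)$. Each of the $N$ terms $x(X_i\mid X_{-i})$ has mean $A(F,n)$. For monotonicity, couple the two distributions through their quantiles. ∎

### 2.3 Posting an Order Statistic

Consider posting the $k$th highest sample, with ties resolved by a uniformly random ordering of equal bids. This rule has cost at most $1$ and collects $k\,b_{(k+1)}$, so it is value-monotone. In particular, posting a single sample earns $\int_0^1r$, which is at least $\mathrm{OPT}/2$ when $r$ is concave.

For a fixed mixture of these rules, the quantile of the posted price has the same distribution under every atomless $F$. The revenues under the curve $1-q$ and under curves approaching $q$ therefore sum to $1$ in the limit. No such mixture guarantees more than $1/2$.

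## 3 Three Negative Results

**Proposition 1.** *If a value-monotone one-sample algorithm earns at least $c\cdot\mathrm{OPT}(F)$ for every regular $F$, then $c\le1/2$.*

*Proof.* Let $h(u,v)=\frac12\big(x(u\mid v)+x(v\mid u)\big)$. If $F$ puts mass $\eta$ on $u$ and the rest on $v$, then
$$A(F,1)=(1-\eta)^2h(v,v)+2\eta(1-\eta)h(u,v)+\eta^2h(u,u).$$
Comparing two values of $u$ and letting $\eta\to0$ shows that $h$ is nondecreasing in each argument.

The point mass at $v>0$ dominates the uniform distribution on $[(1-\eta)v,v]$, so $h(v,v)\ge cv$. Hence $h(u,v)\ge c\min\{u,v\}$. The minimum of two equal-revenue draws has mean $2$, so on that distribution $1\ge A(F,1)\ge2c$. ∎

The next two proofs use a tilted equal-revenue distribution. For $|a|\le1/10$, let $F_a$ have
$$Q_a(p)=\begin{cases}1&p\le1,\\[2pt] \dfrac{1-a}{p-a}&1\le p\le2,\\[6pt] Q_a(2)\,e^{-(p-2)}&p\ge2.\end{cases}$$
It is atomless. It is also regular, since its virtual value is $a$ on $(1,2)$ and $p-1$ beyond. On $[1,2]$ we have
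$$pQ_a(p)=1-\frac{a(p-1)}{p-a},\tag{1}$$
and revenue decreases beyond $2$. Hence $\mathrm{OPT}(F_a)=1$ for $a\ge0$, and $\mathrm{OPT}(F_a)=1+\frac{|a|}{2+|a|}$ for $a<0$.

Tilted plateaus are familiar hard instances (see, e.g., Dai et al., 2026), but these ones are not MHR. The point of the next proof is that each dominates an MHR distribution with the same optimal revenue.

**Proposition 2.** *Suppose that an $n$-sample algorithm respects dominance between regular distributions, and earns at least $(1-\varepsilon)\mathrm{OPT}$ on every MHR distribution. Then $\varepsilon\ge\frac1{60\sqrt n}$.*

*Proof.* Assume $\varepsilon\le1$. Let $\delta=\frac1{10\sqrt n}$ and $\Delta=\frac\delta{2+\delta}$.

Let $G$ be the law of $1$ plus an exponential variable of rate $2$. It is MHR and $\mathrm{OPT}(G)\ge1$. It is dominated by $F_\delta$, whose hazard rate is everywhere below $2$.

Let $G'$ have hazard rate $\lambda=\frac12\ln\frac{2+\delta}{1+\delta}<0.35$ on $[0,2]$ and hazard rate $1$ beyond. It is MHR and its tail agrees with that of $F_{-\delta}$ on $[2,\infty)$, so $\mathrm{OPT}(G')\ge1+\Delta$. On $[1,2]$ the hazard rate of $F_{-\delta}$ is at least $1/2.1>\lambda$. Integrating backward from $2$ shows that $F_{-\delta}$ dominates $G'$. Therefore
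$$A(F_\delta,n)+A(F_{-\delta},n)\ge(1-\varepsilon)(2+\Delta).$$

The ratio of the densities of $F_\delta$ and $F_{-\delta}$ lies between $\frac{1-\delta}{1+\delta}$ and $\frac{1+\delta}{1-\delta}$. Thus $\mathrm{KL}\le\chi^2\le(\frac{2\delta}{1-\delta})^2\le5\delta^2$. By Pinsker's inequality, the two sample vectors can be coupled to differ with probability at most $\sqrt{5n\delta^2/2}<1/6$.

When the samples agree, the algorithm uses the same lottery under both distributions, and by (1) the two revenues of any one price sum to at most $2$. Otherwise the two revenues sum to at most $2+\Delta$. So $(1-\varepsilon)(2+\Delta)\le2+\Delta/6$, which gives $\varepsilon\ge\frac{5\delta}{6(4+3\delta)}\ge\frac\delta6$. ∎

**Proposition 3.** *If $A$ is consistent on regular distributions, then there are regular $F,G$ and an $n$ with $A(F,n)>A(G,n)$ and $A(F,n+1)\le A(G,n+1)$.*

*Proof.* Suppose not. Then a strict comparison at any sample size persists forever, and consistency gives, for regular $F,G$ and every $n$,
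$$\mathrm{OPT}(F)<\mathrm{OPT}(G)\ \Longrightarrow\ A(F,n)\le A(G,n).\tag{2}$$
Fix $n$. Let $cF_a$ denote $F_a$ with values multiplied by $c>0$, and put $g(c)=A(cF_0,n)$. Then $0\le g(c)\le c$, and $g$ is nondecreasing by (2). If $g$ is continuous at $c$, then (2) also forces $A(cF_a,n)=g(c)$ for all $a\in[0,1/10]$.

The function $a\mapsto A(cF_a,n)$ is analytic. Indeed, it is the expectation under $F_0^N$ of an integrable payment times $N$ density ratios. Each ratio is $(1-a)p^2/(p-a)^2$ for some $p\in[1,2]$, or $2(1-a)/(2-a)$. These are holomorphic and uniformly bounded on the complex disc $|a|<1/5$.

It follows that $A(cF_{-1/10},n)=g(c)$ as well. Since $\mathrm{OPT}(cF_{-1/10})>1.04c$, (2) gives $g(1.04c)\le g(c)$. This holds at every continuity point of $g$. These points are dense, so $g$ is constant, and hence zero. Thus $A(F_0,n)=0$ for every $n$, contradicting consistency. ∎

## 4 Main Result

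We prove Theorem 1 in three steps. We first collect a monotone benchmark exactly, then show that it is nearly optimal, and finally compare it across sample sizes.

For $N\ge3$ and real $m>36$, put $\theta_k=\min\{1,k/m\}^2$. Let $w_0=w_1=0$, and $w_k=k\theta_k$ for $k\ge2$. Define
$$M(b)=\max_{2\le k\le N}w_k\,b_{(k)},\qquad V_{N,m}(F)=\frac1N\,\mathbb E_{X\sim F^N}[M(X)].$$
Thus $M$ is the in-sample revenue of ERM, with a discount on prices that sell to fewer than $m$ bids. Guarded ERM (Dhangwatnotai et al., 2010) excludes such prices altogether. Our payment rule needs the discount to be gradual.

### 4.1 Collecting the Benchmark Exactly

**Lemma 3.**

1. *The function $(1-6/\sqrt m)\,M$ is collectible.*
2. *For every $N\ge2$, there is a collectible function $f$, nondecreasing in each bid, with $f(b)\ge\max_k k\,b_{(k)}-2\sqrt N$ on $[0,1]^N$.*

The proof draws a target slightly below the benchmark and splits it among the largest group of bidders who can afford it. A bidder can move this target, so the procedure is not itself a truthful auction. However, she can raise the target only when she belongs to the paying group. Her payment is therefore nondecreasing in her bid, and Lemma 1 turns it into a lottery over prices. The randomness of the target keeps the cost close to $1$.

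### 4.2 The Benchmark Is Nearly Optimal

**Lemma 4.** *For every distribution $F$ and every $q\in(0,1]$,*
$$V_{N,m}(F)\ge\begin{cases}(1-1/m)\,r(q)&q\ge2m/N,\\[2pt] \left(\frac{Nq}{4m}\right)^2r(q)&q\le2m/N.\end{cases}$$

The first case gives the approximation guarantees. The second is needed to compare sample sizes.

### 4.3 Comparing Sample Sizes

On regular distributions alone, sample-monotonicity is easy: at each stage, discard enough revenue to fall below the next stage's guarantee. For arbitrary distributions there is no such guarantee. A small sample occasionally contains a few very high values that make $M$ large, and a larger sample can lose this advantage. We compensate by sometimes posting one of the highest samples.

For $j\ge2$, let
$$\varepsilon_j=64^{-j},\qquad m_j=\varepsilon_j^{-2},\qquad N_j=\varepsilon_j^{-3},\qquad\beta_j=1-2^{-j}.$$
Let $V_j=V_{N_j,m_j}$ and, with $X\sim F^{N_j}$, define
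$$P_j(F)=\frac1{N_j(N_j-1)}\sum_{k=1}^{m_j}k\,\mathbb E[X_{(k+1)}],\qquad \Phi_j=(1-80\varepsilon_j)V_j+\beta_jP_j.$$
Finally, put $\Phi_1(F)=\frac12\int_0^1r$.

**Lemma 5.** *For every distribution $F$ and every $j\ge1$, we have $\Phi_j(F)\le\Phi_{j+1}(F)$.*

### 4.4 Completing the Proofs of Theorems 1 and 2

For regular $F$ and $q_0\in(0,1)$, concavity and nonnegativity of $r$ give
$$\sup_{q\ge q_0}r(q)\ge(1-q_0)\,\mathrm{OPT}(F).\tag{3}$$

*Proof of Theorem 1.* For $n<N_2-1$, post the first sample (as in Section 2.3) with probability $1/2$, and price $0$ otherwise. This earns $\Phi_1$.

For $N_j-1\le n<N_{j+1}-1$ with $j\ge2$, keep the first $N_j-1$ samples and use the following mixture.

- With probability $\frac{1-80\varepsilon_j}{1-6\varepsilon_j}$, run the algorithm given by Lemmas 2 and 3(1), with $m=m_j$.
- For each $k\le m_j$, post the $k$th highest sample with probability $\frac{\beta_j}{N_j-1}$.
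- Otherwise, post price $0$.

The first two items have total probability at most $(1-74\varepsilon_j)+2\varepsilon_j\le1$. The revenue is exactly $\Phi_j(F)$. Every component is value-monotone, and Lemma 5 gives sample-monotonicity.

By Lemma 4, $\Phi_j\ge(1-81\varepsilon_j)\sup_{q\ge2\varepsilon_j}r(q)$, which tends to $\mathrm{OPT}(F)$ for every $F$. For regular $F$, (3) gives $\Phi_j\ge(1-83\varepsilon_j)\mathrm{OPT}(F)$, and $\varepsilon_j\le64n^{-1/3}$. We may take $C=83\cdot64$, for which the claimed bound is vacuous when $n<N_2-1$. ∎

*Proof of Theorem 2.* Lemmas 2, 3(1), and 4 give a value-monotone algorithm with revenue at least
$$(1-7/\sqrt m)\sup_{q\ge2m/N}r(q).$$
We choose $m$ as follows. In each case the claimed bound is vacuous if $m\le36$.

- For regular distributions, take $m=N^{2/3}$ and use (3).
- For distributions on $[1,H]$, take $m=N/(2H)$. Quantiles below $1/H$ earn less than $1\le\mathrm{OPT}$.
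- For MHR distributions, take $m=N/(2e)$. The optimal price sells with probability at least $1/e$ (Hartline et al., 2008).

For distributions on $[0,1]$, use Lemma 3(2). For each price $p$ we have $\max_kkX_{(k)}\ge p\cdot\#\{i:X_i\ge p\}$, so $\mathbb E[\max_kkX_{(k)}]\ge N\cdot\mathrm{OPT}(F)$. The MHR lower bound is Proposition 2. ∎

## 5 Collecting the Benchmark Exactly: Proof of Lemma 3

We begin with a weighted form of cost sharing. Given weights $0\le u_1\le\dots\le u_N$, let $L(b)=\max_ku_kb_{(k)}$. For a *target* $R\in(0,L(b)]$, let $k$ be the largest index with $u_kb_{(k)}\ge R$. Exactly $k$ bids are at least $R/u_k$, since one more would contradict maximality. These bidders are the *winners*, and each has *share* $R/k$. Other bidders have share zero, and all shares are zero if $R\notin(0,L(b)]$. Lowering $R$ within $(0,L(b)]$ can only enlarge the set of winners.

Fix the samples $y$ and a bid $\bar v$, and abbreviate $L(v,y)$ to $L(v)$. For $0<R\le L(\bar v)$, let $\kappa(R)$ be the number of winners at $(\bar v,y)$, and put
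$$\sigma(R)=\frac R{\kappa(R)},\qquad t(R)=\frac R{u_{\kappa(R)}}.$$
The function $\sigma$ is nondecreasing.

**Sublemma 1.** *Let $v\le v'\le\bar v$.*

1. *For $0<R\le L(\bar v)$, the buyer's share at $(v,y)$ is $\sigma(R)\mathbf 1[v\ge t(R)]$. In particular, $v\ge t(R)$ implies $R\le L(v)$.*
2. *If $L(v)<L(v')$, then at $(v',y)$ the buyer wins for every target in $(0,L(v')]$.*

*Proof.* If the buyer is one of $k$ winners at $(v,y)$, then $k\le\kappa(R)$, so $v\ge R/u_k\ge t(R)$. Conversely, if $v\ge t(R)$, then the same $\kappa(R)$ bidders bid at least $t(R)$ at $(v,y)$ as at $(\bar v,y)$. They are therefore the winners in both profiles.

For Part 2, if the buyer did not win at target $L(v')$, the samples alone would show that $L(v)\ge L(v')$. So she wins at that target, and hence at all smaller positive ones. ∎

We prove Part 2 of the lemma first, since it shows the idea more simply.

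*Proof of Lemma 3(2).* Truncate all bids at $1$. Take $u_k=k$, $\bar v=1$, and $\gamma=1/\sqrt N$. Let $\xi$ be exponential with rate $\gamma$. Charge each bidder $e^{-\gamma}$ times her expected share for the target $L(b)-\xi$. The charges sum to
$$f(b)=e^{-\gamma}\,\mathbb E\big[(L(b)-\xi)_+\big]\ge(1-\gamma)L(b)-\sqrt N\ge L(b)-2\sqrt N,$$
and $f$ is nondecreasing in each bid.

For fixed $\xi$, the buyer's share is nondecreasing in her bid. If raising the bid leaves $L$ unchanged, this follows from Sublemma 1(1). If it raises $L$, it follows from Sublemma 1(2) and the monotonicity of $\sigma$.

One bid changes $L$ by at most $1$. So for $v\le1$,
$$
\begin{aligned}
x(v\mid y)&=e^{-\gamma}\int_0^{L(1)}\sigma(R)\mathbf 1[v\ge t(R)]\,\gamma e^{-\gamma(L(v)-R)}\,dR\\
&\le\int_0^{L(1)}\sigma(R)\mathbf 1[v\ge t(R)]\,\gamma e^{-\gamma(L(1)-R)}\,dR.
\end{aligned}
$$
The bound extends to $v>1$ by truncation. Since $\sigma=t$ here, the right-hand side has cost at most $1$. ∎

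*Proof of Lemma 3(1).* Take $u_1=u_2=0$ and $u_k=w_k$ for $k\ge3$, so that $M(b)=\max\{L(b),w_2b_{(2)}\}$. Let $s=\sqrt m/3$, draw $T\in(0,1]$ with $\Pr[T\le z]=z^s$, and set $R=T\cdot M(b)$. Charge the bidders as follows.

- If $R\le L(b)$, each bidder's *basic charge* is her share for target $R$.
- If $R>L(b)$, then $w_2b_{(2)}>w_3b_{(3)}$, so $b_{(2)}>b_{(3)}$. The basic charge of each of the two highest bidders is her share for target $L(b)$, and the others pay nothing. The highest bidder also pays a nonnegative *surcharge* that brings the total to $R$. If the top two bids are equal, they split the surcharge equally.

The charges sum to $R$, so their expected sum is $M(b)/(1+3/\sqrt m)$. We will show that the buyer's expected charge is nondecreasing and has cost at most $1+3/\sqrt m$. Multiplying all charges by $(1-6/\sqrt m)(1+3/\sqrt m)$ then proves the lemma, because $(1-6z)(1+3z)^2\le1$ for $z\ge0$.

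Sort the samples as $y_1\ge y_2\ge\cdots$. Take $\bar v=y_2$ and $\bar L=L(y_2)$, and abbreviate $M(v,y)$ to $M(v)$. For $v\ge y_2$ and $k\ge3$, the $k$th highest bid is $y_{k-1}$. Hence $L(v)=\bar L\ge w_3y_2$ for $v\ge y_2$, and
$$M(v)=\begin{cases}\max\{L(v),w_2y_2\}\le\bar L&v\le y_2,\\ \max\{\bar L,\,w_2\min\{v,y_1\}\}&v\ge y_2.\end{cases}$$

**The surcharge.** For fixed $T$, the buyer's surcharge is zero for $v<y_1$. It is a constant of at most $w_2y_1$ for $v>y_1$, and half that constant at $v=y_1$. So it is nondecreasing and costs at most $w_2$.

**Monotonicity of the basic charge.** If $y_2=0$, the basic charge vanishes, so assume $y_2>0$. With $R=T\cdot M(v)$, the basic charge is
$$\sigma(R)\mathbf 1[v\ge t(R)]\quad\text{for }v\le y_2,\qquad\qquad\sigma(\min\{R,\bar L\})\quad\text{for }v\ge y_2.$$
The two expressions agree at $y_2$, and the second is nondecreasing in $v$. For the first, let $v<v'\le y_2$. If $M(v)=M(v')$, the target is unchanged and the charge cannot fall. Otherwise $M(v')=L(v')>L(v)$. By Sublemma 1(2), the buyer then pays $\sigma(T\cdot M(v'))\ge\sigma(T\cdot M(v))$ at $v'$.

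**Cost of the basic charge.** Let $a(v)$ be the expected basic charge, and let $M_0=M(0)>0$. For $v\le y_2$, the condition $v\ge t(R)$ implies $M(v)\ge\max\{M_0,R\}$. The target has density $sR^{s-1}/M(v)^s$ on $(0,M(v)]$, so for such $v$,
$$a(v)\le\bar a(v):=\int_0^{\bar L}\sigma(R)\mathbf 1[v\ge t(R)]\,\frac{sR^{s-1}}{\max\{M_0,R\}^s}\,dR.$$
For $v>y_2$ we have $a(v)=a(y_2)\le\bar a(v)$ unless $w_2v>\bar L$, and in all cases $a(v)\le\bar L/3$. Thus $a(v)\le\bar a(v)+\frac{\bar L}3\mathbf 1[v>\bar L/w_2]$ everywhere. Since $\sigma(R)/t(R)=\theta_{\kappa(R)}$,
$$\operatorname{cost}(a)\le1+s\int_{M_0}^{\bar L}\theta_{\kappa(R)}\,\frac{dR}R+\frac{w_2}3.\tag{4}$$

A target well above $M_0$ can have only a few winners, and this is where the discount helps. Write $R=M_0e^z$ with $z>0$, and let $\kappa=\kappa(R)\ge3$. Then $R\le w_\kappa y_{\kappa-1}$ and $M_0\ge w_{\kappa-1}y_{\kappa-1}$, so
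$$z\le\ln\frac{w_\kappa}{w_{\kappa-1}}\le3\ln\frac\kappa{\kappa-1}\le\frac4\kappa.$$
The integral in (4) is therefore at most $\int_0^\infty\min\{1,\frac4{mz}\}^2\,dz=8/m$.

Adding the surcharge and using $w_2=8/m^2$, the total cost is at most
$$1+\frac8{3\sqrt m}+\frac{32}{3m^2}\le1+\frac3{\sqrt m}.\qquad∎$$

## 6 The Benchmark Is Nearly Optimal: Proof of Lemma 4

Write $X_i=v_F(U_i)$ with independent uniform $U_i$. The number $J$ of indices with $U_i\le q$ is binomial with mean $\mu=Nq$, and $M(X)\ge w_J\,v_F(q)$. It suffices to show that $\mathbb E[w_J]\ge(1-1/m)\mu$ when $\mu\ge2m$, and that $\mathbb E[w_J]\ge\mu^3/(16m^2)$ when $\mu\le2m$.

If $\mu\ge2m$, Chebyshev's inequality gives $\Pr[J<m]\le4/\mu$. Hence
$$\mathbb E[w_J]\ge\mu-m\Pr[J<m]\ge\mu-2\ge(1-1/m)\mu.$$

If $2\le\mu\le2m$, we use the fact that a binomial variable satisfies $\Pr[J\ge\lfloor\mu\rfloor]\ge1/2$ (Kaas and Buhrman, 1980). Since $\lfloor\mu\rfloor\ge\max\{2,\mu/2\}$, we get $\mathbb E[w_J]\ge\frac12(\mu/2)^3/m^2$.

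If $\mu<2$, the formula $\Pr[J\ge2]=\int_0^qN(N-1)z(1-z)^{N-2}dz$ shows that $\Pr[J\ge2]/q^2$ is nonincreasing in $q$. Comparing with $q=2/N$ gives $\Pr[J\ge2]\ge\mu^2/8$. So $\mathbb E[w_J]\ge\mu^2/m^2\ge\mu^3/(16m^2)$. ∎

## 7 Comparing Sample Sizes: Proof of Lemma 5

Fix $F$ and let $\Gamma_j=V_j/(1-1/m_j)$. Since $m_j/N_j=\varepsilon_j$, Lemma 4 gives
$$r(q)\le\Gamma_j\max\{1,(4\varepsilon_j/q)^2\}\qquad\text{for all }q\in(0,1].\tag{5}$$

The $(k+1)$st smallest of $N$ uniform variables has density $\frac{N(N-1)}k\,q\,\Pr[\mathrm{Bin}(N-2,q)=k-1]$. Consequently,
$$P_j=\int_0^1r(q)g_j(q)\,dq,\qquad\text{where }g_j(q)=\Pr[\mathrm{Bin}(N_j-2,q)<m_j].$$
Note that $\int_0^1g_j=m_j/(N_j-1)$. For $q\le\varepsilon_j/2$, Chebyshev's inequality gives $g_j(q)\ge1-2/m_j$, so
$$\int_0^{\varepsilon_j/2}r(q)\,dq\le\frac{P_j}{1-2/m_j}.\tag{6}$$

**Sublemma 2.** *For $j\ge2$, we have $P_j\le\dfrac{P_{j+1}}{1-2/m_{j+1}}+65\varepsilon_j\Gamma_{j+1}$.*

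*Proof.* Split $\int rg_j$ at $\varepsilon_{j+1}/2$. Below this point, use $g_j\le1$ and (6) at stage $j+1$. Above it, (5) gives $r\le64\Gamma_{j+1}$, and $64\int g_j\le65\varepsilon_j$. ∎

**Sublemma 3.** *For $j\ge2$, we have $V_j\le(1+8\varepsilon_j)\Gamma_{j+1}+72j^2\varepsilon_jP_j$.*

*Proof.* Drop the index $j$ from $\varepsilon,m,N$, and put $K=6j$, so that $2^{-K}=\varepsilon$ and $K\le m$. We have
$$\frac{M(X)}N\le\sum_{k=2}^K\frac{w_kX_{(k)}}N+\max_{k>K}\frac{w_kX_{(k)}}N.$$
For $2\le k\le K$ we have $w_k=k^3/m^2\le2K^2(k-1)/m^2$. The sum therefore has mean at most $2K^2(N/m^2)P_j=72j^2\varepsilon P_j$.

For the maximum, let $U_{(1)}\le\dots\le U_{(N)}$ be the sorted quantiles, and put $Z_k=k/(NU_{(k)})$. Apply (5) at stage $j+1$, using $4\varepsilon_{j+1}=\varepsilon/16$ and $\theta_k\le(k/m)^2$:
$$\frac{w_kX_{(k)}}N=\theta_kZ_k\,r(U_{(k)})\le\Gamma_{j+1}\max\Big\{\theta_kZ_k,\ \frac{Z_k^3}{256}\Big\}.$$
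Let $W=\max_{k\ge2}\theta_kZ_k$. Since $W\ge Z_N\ge1$,
$$\max_{k>K}\frac{w_kX_{(k)}}N\le\Gamma_{j+1}\Big(W+\sum_{k>K}\big(Z_k^3/256-1\big)_+\Big).$$

Now $\mathbb E[W]$ is exactly $V_j$ evaluated at the equal-revenue distribution. By Lemmas 2 and 3(1), some algorithm earns $(1-6\varepsilon)\mathbb E[W]$ on that distribution, and no algorithm earns more than $1$ there. Hence $\mathbb E[W]\le1+7\varepsilon$.

For the remaining terms, a union bound gives $\Pr[Z_k\ge z]\le\binom Nk(\frac k{Nz})^k\le(e/z)^k$. Since $256^{1/3}>2e$ and $k>12$,
$$\mathbb E\big[(Z_k^3/256-1)_+\big]\le2^{-k}\int_1^\infty z^{-k/3}\,dz\le2^{-k}.$$
These bounds sum to at most $2^{-K}=\varepsilon$. ∎

*Proof of Lemma 5.* For $j=1$, (5) and (6) give
$$2\Phi_1=\int_0^1r\le\frac{P_2}{1-2/m_2}+(1+32\varepsilon_2)\Gamma_2.$$
Since $\varepsilon_2=1/4096$ and $\beta_2=3/4$, this is at most $2\Phi_2$.

For $j\ge2$ we have $32^j\ge146j^2$, that is, $\beta_{j+1}-\beta_j\ge73j^2\varepsilon_j$. Since $2/m_{j+1}\le\varepsilon_j$, it follows that
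$$\beta_j+72j^2\varepsilon_j\le\beta_{j+1}(1-2/m_{j+1}).$$
Applying Sublemma 3 and then Sublemma 2,
$$
\begin{aligned}
\Phi_j&\le(1-72\varepsilon_j)\Gamma_{j+1}+(\beta_j+72j^2\varepsilon_j)P_j\\
&\le(1-7\varepsilon_j)\Gamma_{j+1}+\beta_{j+1}P_{j+1}\ \le\ \Phi_{j+1}.
\end{aligned}
$$
The last step uses $80\varepsilon_{j+1}+1/m_{j+1}\le7\varepsilon_j$. All coefficients are positive, so the inequalities remain valid if some expectations are infinite. ∎

## 8 Two Samples: Proof of Theorem 3

The one-sample claim follows from Section 2.3 and Proposition 1. For two samples, we collect the nondecreasing function
$$f(b)=\tfrac45\max\{b_{(2)},\,2b_{(3)}\}.$$
Let $\ell(z)=\frac45$ for $1\le z\le2$, and $\ell(z)=\frac15\big(\frac z{z-1}\big)^2$ for $z\ge2$. This function is continuous and nonincreasing.

Rank the three bidders, breaking ties uniformly at random. The lowest pays nothing. The middle one pays $b_{(3)}\,\ell(b_{(1)}/b_{(3)})$, read as zero if $b_{(3)}=0$. The highest pays the rest of $f(b)$. For samples $y_1\ge y_2>0$, this gives
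$$x(v\mid y)=\begin{cases}0&v<y_2,\\ y_2\,\ell(y_1/y_2)&y_2<v<y_1,\\ \frac45\max\{y_1,2y_2\}-y_2\,\ell(v/y_2)&v>y_1.\end{cases}$$
The middle expression is at most $\frac45y_2$. The last is at least $\frac45y_2$ and is nondecreasing in $v$. At a tie, the payment lies between the one-sided limits. Thus $x(\cdot\mid y)$ is nondecreasing, and Appendix A.1 shows that its cost is $1$. If $y_2=0$, the rule is a single step of cost at most $4/5$. By Lemma 2, we obtain a value-monotone algorithm with
$$A(F,2)=\tfrac4{15}\,\mathbb E\big[\max\{X_{(2)},2X_{(3)}\}\big].\tag{7}$$

Babaioff et al. observe that the failure of monotonicity obstructs a reduction to triangular revenue curves for two-sample ERM. Here that reduction is available. For $q_*\in(0,1)$, let $D_{q_*}$ be the distribution with revenue curve $\min\{\frac q{q_*},\frac{1-q}{1-q_*}\}$. By concavity, a regular $F$ dominates $D_{q_*}$ with its values multiplied by $r(q_*)$. Since (7) is monotone and homogeneous,
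$$A(F,2)\ge r(q_*)\,A(D_{q_*},2).$$
Appendix A.2 shows that
$$A(D_{q_*},2)\ge\frac{8-q_*(1-q_*)}{15}\ge\frac{31}{60}.$$
Taking the supremum over $q_*$ completes the proof. ∎

## A Omitted Calculations

### A.1 The Cost of the Two-Sample Rule

By scaling, take $y_2=1$ and $y_1=z\ge1$. The cost is
$$\ell(z)\Big(1-\frac1z\Big)+\frac{4\max\{z,2\}}{5z}-\int_z^\infty\frac{\ell(v)}{v^2}\,dv.$$
For $z\ge2$, this equals
$$\frac z{5(z-1)}+\frac45-\frac1{5(z-1)}=1.$$
For $z\le2$, it equals
$$\frac45\Big(1-\frac1z\Big)+\frac8{5z}-\frac45\Big(\frac1z-\frac12\Big)-\frac15=1.$$

### A.2 The Revenue on a Triangular Curve

Put $d=1-q_*$ and $\tau=d/(1-d)$. A draw from $D_{q_*}$ has the form $Y/d$, where $Y\le\tau$ and $\Pr[Y>t]=1/(1+t)$ for $0\le t<\tau$. For three independent copies of $Y$,
$$
\begin{aligned}
\mathbb E\big[\max\{Y_{(2)},2Y_{(3)}\}\big]
&=2\,\mathbb E[Y_{(3)}]+\int_0^\tau\Pr\big[Y_{(2)}>t\ge2Y_{(3)}\big]\,dt\\
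&=\int_0^\tau\frac{2\,dt}{(1+t)^3}+\int_0^\tau\frac3{(1+t)^2}\cdot\frac t{2+t}\,dt\\
&=d(2-d)+3\int_0^d\frac z{2-z}\,dz,
\end{aligned}
$$
where we substituted $z=t/(1+t)$. Since $\frac z{2-z}\ge\frac z2+\frac{z^2}4$, (7) gives
$$A(D_{q_*},2)\ge\frac4{15d}\Big(2d-d^2+\frac{3d^2}4+\frac{d^3}4\Big)=\frac{8-d(1-d)}{15}=\frac{8-q_*(1-q_*)}{15}.\qquad∎$$
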